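# AN EXTREMAL PROPERTY OF CONSTANT DATA FOR POSTERIOR CLUSTERING IN DIRICHLET PROCESS LOCATION MIXTURES OF GAUSSIANS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Samples of identical observations serve as a test case for clustering with Dirichlet process mixtures, because they simplify computations. We ask whether they are also the case in which the model clusters most. Take a spherical Gaussian kernel with fixed variance and a spherical Gaussian baseline, and consider all data sets in a ball centred at the baseline mean. We prove that, for every sample size and dimension, constant data on the boundary stochastically minimize the posterior number of clusters. They also maximize the posterior probability that any given observations are clustered together. The same holds with any prior on the concentration parameter, and for Pitman–Yor processes with non-negative discount. For the Dirichlet process with fixed concentration we deduce optimal asymptotic bounds on both quantities over the ball, and the sample size needed before a maximum a posteriori clustering can join any two observations.

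**KEYWORDS:** Bayesian nonparametrics; clustering; stochastic ordering; FKG inequality; maximum a posteriori.

## 1 Introduction

Mixture models with a discrete nonparametric prior are a standard tool for grouping observations when the number of groups is unknown. The main example is the Dirichlet process mixture (Ferguson, 1973; Lo, 1984)

$$Y_i \mid \theta_i \sim k(y\mid\theta_i),\qquad \theta_i\mid P\overset{\text{i.i.d.}}{\sim}P,\qquad P\sim DP(P_0,\alpha),\tag{1}$$

with kernel $k$, baseline $P_0$ and concentration $\alpha>0$. Ties among the $\theta_i$'s define a random partition of $[n]=\{1,\dots,n\}$, whose number of clusters we denote by $K_n$.

The posterior of this partition is known to contain spurious clusters. Miller & Harrison (2013, 2014) proved that $K_n$ is inconsistent for the number of components. Yang *et al.* (2019) studied the posterior odds of $s+1$ against $s$ clusters. They give a lower bound of order $s^{-1}$ for a uniform baseline and an asymptotic one of order $s^{-2}$ for a Gaussian baseline, for which they leave the finite-sample behaviour open. For well-specified finite mixtures with compact parameter space and large $\alpha$, Ascolani (2026) showed that $K_n$ grows logarithmically.

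Some positive results concern constant data. In that case a suitable prior on $\alpha$ restores consistency (Ascolani *et al.*, 2023). Even for fixed $\alpha$, Ascolani & Ghidini (2023) proved that the maximum a posteriori (MAP) clustering is eventually a single cluster. See Rajkowski (2019) for the MAP clustering of more general data.

Ascolani & Ghidini (2023) choose constant data for their tractability. Here we ask whether such data are extremal: can any other data set of the same magnitude produce fewer clusters, or make the model more confident that two observations belong together? For spherical Gaussian location mixtures with a spherical Gaussian baseline, and data in a ball centred at the baseline mean, we show that the answer is no at every sample size. Computations with constant data therefore yield optimal bounds for all data in the ball, with no assumption on how they were generated. We are not aware of earlier comparisons of this kind between data sets.

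## 2 Posterior of the partition with Gaussian kernel

Observations lie in $\mathbb R^d$, with kernel $N(\theta,\sigma^2I)$ and baseline $N(\mu_0,\sigma_0^2I)$ for fixed $(\mu_0,\sigma_0^2,\sigma^2)$. Replacing $y$ with $(y-\mu_0)/\sigma$, we may assume

$$k(y\mid\theta)=N(\theta,I),\qquad P_0=N(0,\kappa^{-1}I),\qquad \kappa=\sigma^2/\sigma_0^2.\tag{2}$$

Let $\tau_s(n)$ be the set of partitions $A=\{A_1,\dots,A_s\}$ of $[n]$ into $s$ clusters, and write $a_j=|A_j|$. We allow every prior of Gibbs form (Pitman, 2006)

$$\mathbb P(A)=V_s\prod_{j=1}^s\frac{\Gamma(a_j-\gamma)}{\Gamma(1-\gamma)},\qquad 0\le\gamma<1,\quad V_s>0,\quad v_s:=\frac{V_{s+1}}{V_s}\ \text{non-decreasing in } s,\tag{3}$$

where $V_s$ may depend on $n$. Model (1) has $\gamma=0$ and $v_s=\alpha$, and the Pitman–Yor process with discount $\gamma$ has $v_s=\alpha+s\gamma$. With a prior $\pi$ on $\alpha$ in (1) we have $\gamma=0$ and $V_s=\int\alpha^s\,\Gamma(\alpha)/\Gamma(\alpha+n)\,\pi(\mathrm d\alpha)$, so that (3) holds by the Cauchy–Schwarz inequality.

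A cluster $B$ with size $a$ and mean $\bar y_B$ has marginal density

$$m(y_B)=\Big(1+\frac a\kappa\Big)^{-d/2}\exp\Big\{\frac{a^2\|\bar y_B\|^2}{2(a+\kappa)}\Big\}\prod_{i\in B}k(y_i\mid0),\tag{4}$$

and the posterior given $y=(y_1,\dots,y_n)$ is $\mathbb P_y(A)\propto\mathbb P(A)\prod_j m(y_{A_j})$. Fix $r\ge0$ and $c\in\mathbb R^d$ with $\|c\|=r$, and write $\mathbb P_c$ for the posterior given $(c,\dots,c)$. Define

$$\rho_a=\int e^{-a\|c-\theta\|^2/2}P_0(\mathrm d\theta)=\Big(1+\frac a\kappa\Big)^{-d/2}\exp\Big\{-\frac{\kappa a r^2}{2(a+\kappa)}\Big\},\qquad h_a=\frac{\Gamma(a-\gamma)}{\Gamma(1-\gamma)\Gamma(a)}\,\rho_a .$$

Dropping factors that do not depend on $A$, we obtain

$$\mathbb P_c(A)\propto q(A):=V_s\prod_{j=1}^s\Gamma(a_j)h_{a_j},\qquad \mathbb P_y(A)\propto q(A)L(A),\tag{5}$$

where

$$L(A)=\exp\Big\{-\frac12\sum_{j=1}^s\frac{a_j}{a_j+\kappa}\,U(A_j)\Big\},\qquad U(B)=|B|\big(r^2-\|\bar y_B\|^2\big).$$

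The $\rho_a$ are the moments of a random variable in $(0,1]$, so $\rho_{a+1}/\rho_a$ is non-decreasing and at most one. The same holds for $h_{a+1}/h_a=(1-\gamma/a)\rho_{a+1}/\rho_a$. Therefore

$$R(a,b):=\frac{h_ah_b}{h_{a+b}}\ \text{ is non-increasing in } a \text{ and in } b,\qquad R(a,b)\ge h_a.\tag{6}$$

## 3 Bounded data and main result

We call a function of the partition *increasing* if it does not decrease when a cluster is split in two. Examples are $\mathbf 1\{K_n>t\}$, the entropy of the cluster proportions, and the number of observations outside the largest cluster. For a non-empty $S\subseteq[n]$, let $E_S$ be the event that $S$ is contained in one cluster.

**Theorem 1.** *Assume (2) and (3). Let $n\ge2$ and $\|y_i\|\le r=\|c\|$ for every $i$. Then:*

*(a) $\mathbb E_y f\ge\mathbb E_c f$ for every increasing $f$ that depends only on the cluster sizes. In particular $\mathbb P_y(K_n\le t)\le\mathbb P_c(K_n\le t)$ for every $t$.*

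*(b) $\mathbb P_y(E_S)\le\mathbb P_c(E_S)$ for every $S\subseteq[n]$ with $|S|\ge2$.*

*Unless all the $y_i$'s equal the same point of norm $r$, the inequality in (b) is strict, and so is the first one in (a) for non-constant $f$.*

Taking $|S|=2$, constant data maximize all entries of the posterior similarity matrix at once. The proof rests on two lemmas, the first of which is elementary.

**Lemma 1.** *If $\|y_i\|\le r$ for every $i$, then $L$ is increasing. Splitting a cluster $C$ increases $L$ strictly, unless all $y_i$ with $i\in C$ equal the same point of norm $r$.*

*Proof.* We have
$$U(B)=\sum_{i\in B}\big(r^2-\|y_i\|^2\big)+\min_{x}\sum_{i\in B}\|y_i-x\|^2 .$$
Hence $U\ge0$, and $U(C)\ge U(B)+U(B')$ whenever $C$ is split into $B$ and $B'$. Moreover $U(C)=0$ only in the excluded case. The claims follow because $a/(a+\kappa)$ is strictly increasing in $a$. □

On a partially ordered set, a monotone likelihood ratio does not by itself imply stochastic ordering. Indeed, Remark 1 below shows that (a) is false for general increasing $f$. The next lemma provides the positive correlation that we need. It uses two classical facts.

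- *The FKG inequality* (Fortuin *et al.*, 1971). Consider a strictly positive law on $\{0,1\}^I$, with $I$ finite. Suppose that the conditional odds of $\xi_i=1$ given the other coordinates are non-decreasing in them, for every $i$. Then non-decreasing functions of $\xi$ are non-negatively correlated.
- Non-decreasing bounded functions of independent real random variables are non-negatively correlated (Esary *et al.*, 1967).

The encoding by a binary sequence is that of the Feller coupling (Arratia *et al.*, 1992). The use of log-convexity follows the idea of Burton & Waymire (1986) for renewal processes, and the last step is the standard argument for variables that are conditionally increasing in sequence (Barlow & Proschan, 1975).

**Lemma 2.** *Let $T\subseteq[n]$ be non-empty and let $f,g$ be increasing on $E_T$. If $f$ is invariant under permutations of $[n]\setminus T$, then $\operatorname{Cov}_c(f,g\mid E_T)\ge0$.*

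*Proof.* We may take $T=[t]$ with $t<n$. Averaging $g$ over the permutations of $[n]\setminus T$ keeps it increasing and leaves the covariance unchanged, so we assume that $g$ is invariant too.

For $A\in E_T$, list the clusters by their least elements, so that $a_1\ge t$. For $t\le i\le n-1$, set $\xi_i=1$ if $i=a_1+\dots+a_j$ for some $j$, and $\xi_i=0$ otherwise. A permutation of $[n]\setminus T$ maps $A$ to the partition into intervals obtained by cutting $[n]$ after each $i$ with $\xi_i=1$. Thus $f$ and $g$ are non-decreasing functions of $\xi=(\xi_t,\dots,\xi_{n-1})$.

Let $n_j=a_j+\dots+a_s$. The number of $A\in E_T$ with ordered sizes $(a_1,\dots,a_s)$ is
$$\binom{n-t}{a_1-t}\prod_{j=2}^s\binom{n_j-1}{a_j-1}=\frac{\binom{a_1-1}{t-1}}{\binom{n-1}{t-1}}\cdot\frac{(n-1)!}{\prod_{j=1}^s\Gamma(a_j)\prod_{j=2}^sn_j}.$$
By (5), the law $\nu$ of $\xi$ under $\mathbb P_c(\cdot\mid E_T)$ satisfies
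$$\nu(\xi)\propto\binom{a_1-1}{t-1}\nu_0(\xi),\qquad\text{where}\quad \nu_0(\xi)\propto V_s\prod_{j=1}^sh_{a_j}\prod_{i:\,\xi_i=1}\frac1{n-i}.$$

Changing $\xi_i$ from 0 to 1 splits one of the $s$ current intervals into two of lengths $a$ and $b$, and multiplies $\nu_0$ by $v_sR(a,b)/(n-i)$. If more of the other coordinates equal 1, then $s$ is larger while $a$ and $b$ are not. By (3) and (6), $\nu_0$ satisfies the hypothesis of the FKG inequality, and so do its conditional laws given any set of coordinates.

Let $p_i=\nu(\xi_i=1\mid\xi_t,\dots,\xi_{i-1})$, and define $p_i^0$ likewise from $\nu_0$. For $j<i$, the variables $\xi_j$ and $\xi_i$ are non-negatively correlated under $\nu_0$ given the other coordinates preceding $i$. Hence $p_i^0$ is non-decreasing in $(\xi_t,\dots,\xi_{i-1})$. If one of these coordinates equals 1, then $a_1$ is determined and $p_i=p_i^0$. If they all vanish, then
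$$p_i=\nu(a_1=i\mid a_1\ge i)\le\nu_0(a_1=i\mid a_1\ge i)=p_i^0,$$
since $\binom{a_1-1}{t-1}$ is non-decreasing in $a_1$. Therefore $p_i$ is non-decreasing as well.

Finally, generate $\xi\sim\nu$ recursively by $\xi_i=\mathbf 1\{W_i>1-p_i\}$, with $W_i$ independent and uniform on $(0,1)$. Then $f$ and $g$ are non-decreasing functions of the $W_i$'s, and the result follows. □

*Proof of Theorem 1.* (a) By (5), Lemma 1 and Lemma 2 with $T=\{1\}$,
$$\mathbb E_yf-\mathbb E_cf=\frac{\operatorname{Cov}_c(f,L)}{\mathbb E_cL}\ge0 .$$
Suppose the $y_i$'s are not all equal to one point of norm $r$. Then the same is true of some pair $y_i,y_j$ with $i\ne j$. Any cluster that can be split is mapped by some permutation onto a set containing $i$ and $j$. By Lemma 1, the average $\bar L$ of $L$ over all permutations of $[n]$ increases strictly at every split. So $\bar L-\varepsilon f$ is increasing for some $\varepsilon>0$, and Lemma 2 gives
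$$\operatorname{Cov}_c(f,L)=\operatorname{Cov}_c(f,\bar L)\ge\varepsilon\operatorname{Var}_c(f),$$
which is positive for non-constant $f$.

(b) We add the indices one at a time. It suffices to show that $\mathbb P_y(E_T\mid E_S)\le\mathbb P_c(E_T\mid E_S)$ whenever $S$ is non-empty and $T=S\cup\{i\}$ with $i\notin S$. Let $t=|T|\ge2$.

Each $A'\in E_S\setminus E_T$ arises from exactly one $A\in E_T$, by splitting the cluster containing $T$ into a part containing $S$ and a part containing $i$. Let $G(A)$ be the sum of $q(A')/q(A)$ over these splits of $A$. If $A$ has $s$ clusters and the one containing $T$ has size $u$, then
$$G(A)=v_s\sum_{b=1}^{u-t+1}\binom{u-t}{b-1}\frac{\Gamma(u-b)\Gamma(b)}{\Gamma(u)}R(u-b,b)=\frac{v_s}{t-1}\,\mathbb E\,R(u-X_u,X_u).$$
Here $X_u$ is the number of black balls in a Pólya urn, started with one black and $t-1$ white balls, when it contains $u$ balls.

Both $X_u$ and $u-X_u$ are non-decreasing in $u$, so by (6) the expectation is non-increasing in $u$. A split within $E_T$ increases $s$ and does not increase $u$. Thus $G$ is increasing on $E_T$, and it is invariant under permutations of $[n]\setminus T$. Applying first Lemma 1 and then Lemma 2,
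$$\frac{\mathbb P_y(E_S\setminus E_T)}{\mathbb P_y(E_T)}\ge\frac{\mathbb E_c[GL\mid E_T]}{\mathbb E_c[L\mid E_T]}\ge\mathbb E_c[G\mid E_T]=\frac{\mathbb P_c(E_S\setminus E_T)}{\mathbb P_c(E_T)},$$
as required. Outside the excluded case, every split of the one-cluster partition increases $L$ strictly, so the first inequality is strict. □

**Remark 1.** Part (a) does not extend to all increasing functions. In model (1) take $d=1$, $y=(r,r,-r,-r)$ and $F=E_{\{1,2\}}^c\cap E_{\{3,4\}}^c$, whose indicator is increasing. Let $r\to\infty$ with $\kappa=r^{-4}$ and $\alpha\sqrt\kappa=x$ fixed. Then $\alpha\rho_a\to x/\sqrt a$, and $L$ tends to the indicator that no cluster contains both signs. Hence $\mathbb P_y(F)\to x^2/(x+2^{-1/2})^2$. Under $\mathbb P_c$, the one-cluster partition has limiting weight $3x$, and the two partitions in $F$ with two clusters have total weight $x^2$. The limit of $\mathbb P_c(F)$ is therefore $x/3+O(x^2)$, which is the larger of the two for small $x$.

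**Remark 2.** Some restriction on the data is needed, since $\mathbb P_c(K_n=1)\to1$ as $r\to\infty$ with $n$ fixed. A bound on the second moment is not enough for Theorem 1. In model (1) take $d=1$, $y=(x,x,0)$ and $r^2=2x^2/3$. As $\alpha\to\infty$,
$$\alpha\,\mathbb P_y(K_3\le2)\to\sum_{i<j}\frac{m(y_i,y_j)}{m(y_i)m(y_j)},$$
and likewise for $\mathbb P_c$. For two observations equal to $z$ the summand is proportional to $e^{\varepsilon z^2}$, with $\varepsilon=\kappa/\{(1+\kappa)(2+\kappa)\}$. Since $e^{\varepsilon x^2}>3e^{\varepsilon r^2}$ for large $x$, part (a) fails.

## 4 Optimal bounds

We start with the MAP clustering. The next result identifies the threshold whose existence was proved, for $d=1$, by Ascolani & Ghidini (2023). It also shows that no data set in the ball can be clustered earlier.

**Proposition 1.** *Consider model (1) with (2) and fixed $\alpha$. Then*
$$N=\min\{n\ge2:\ \Gamma(n)\rho_n\ge\alpha^{n-1}\rho_1^n\}$$
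*is finite. If $n<N$ and $\|y_i\|\le r$ for every $i$, the partition into singletons is the unique maximizer of $\mathbb P_y$. If $n\ge N$, the one-cluster partition maximizes $\mathbb P_c$, and it is the only maximizer if $n>N$.*

*Proof.* Let $\psi(a)=\log\{\Gamma(a)\rho_a/(\alpha^{a-1}\rho_1^a)\}$, so that $q(A)\propto\exp\sum_j\psi(a_j)$. The sequence $\psi$ is strictly convex with $\psi(1)=0$, and it tends to infinity because $\rho_a\ge\rho_1^a$. So $N<\infty$.

If $n<N$, then $\psi(a)<0$ for $2\le a\le n$. The partition into singletons is then the unique maximizer of $q$, and it maximizes $L$ by Lemma 1.

If $n\ge N$, then $\psi(n)\ge0$, strictly when $n>N$. Convexity gives $\psi(a)\le\psi(n)(a-1)/(n-1)$ for $a\le n$. Hence $\sum_j\psi(a_j)\le\psi(n)(n-s)/(n-1)$, which proves the last claim. □

We turn to the number of clusters. Put
$$\beta_a=h_a/a,\qquad \ell=\sum_{a\ge1}\beta_a .$$
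The series converges, since $\beta_a$ is asymptotic to a constant times $a^{-\delta}$ with $\delta=1+\gamma+d/2$. Despite Remark 2, constant data remain asymptotically extremal for the odds of $s+1$ against $s$ clusters under a second moment bound. The proof refines the splitting arguments of Miller & Harrison (2014), who detach one observation, and of Yang *et al.* (2019), who count all splits with equal weight.

**Theorem 2.** *Assume (2) and (3). If $n^{-1}\sum_i\|y_i\|^2\le r^2$, then for every $1\le s<n$*
$$\frac{s}{v_s}\,\frac{\mathbb P_y(K_n=s+1)}{\mathbb P_y(K_n=s)}\ \ge\ \sum_{a\ge1}\Big(\beta_a-\frac sn\Big)_+ .\tag{7}$$
*If $y=(c,\dots,c)$ and $s,\gamma,\kappa,r,d$ are fixed, both sides converge to $\ell$ as $n\to\infty$.*

*Proof.* For $A'\in\tau_{s+1}(n)$, the sum of $|B'|/n$ over ordered pairs $(B,B')$ of distinct clusters equals $s$. Merging $B$ and $B'$ into $C$ gives
$$s\,\mathbb P_y(K_n=s+1)=\sum_{A\in\tau_s(n)}\mathbb P_y(A)H(A),\qquad H(A)=\sum_{C\in A}\ \sum_{\emptyset\ne B\subsetneq C}\frac{|C|-|B|}{n}\,\frac{\mathbb P_y(A^B)}{\mathbb P_y(A)},$$
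where $A^B$ is obtained from $A$ by detaching $B$ from $C$.

Write $h_a(x)$ for $h_a$ with $x$ in place of $r$. Let $|C|=u$, and let $B$ be uniform among the subsets of $C$ of size $a<u$. Both $\bar y_B$ and $\bar y_{C\setminus B}$ have expectation $\bar y_C$. By (4), the ratio $\mathbb P_y(A^B)/\mathbb P_y(A)$ is a convex function of these two means. Jensen's inequality and (6), applied with radius $\|\bar y_C\|$, show that its average is at least
$$v_s\frac{\Gamma(a)\Gamma(u-a)}{\Gamma(u)}\,h_a(\|\bar y_C\|).$$
Multiplying by $\binom ua(u-a)/n$ and summing over $a$ and $C$, we get
$$H(A)\ge v_s\sum_{a\ge1}\frac1a\sum_{C\in A:\,|C|>a}\frac{|C|}{n}\,h_a(\|\bar y_C\|).$$

Now $h_a(x)\le1$ is a convex and decreasing function of $x^2$, and $\sum_{C\in A}|C|\,\|\bar y_C\|^2\le nr^2$. By Jensen's inequality, the inner sum extended to all $C\in A$ is at least $h_a(r)$. Clusters with $|C|\le a$ contribute at most $sa/n$ to it. The inner sum is therefore at least $(h_a-sa/n)_+$, which proves (7). The right-hand side of (7) tends to $\ell$ by monotone convergence.

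For constant data we use a standard computation for Gibbs partitions with summable weights (see Barbour & Granovsky, 2005). We have
$$\sum_{A\in\tau_s(n)}q(A)=V_s\frac{n!}{s!}\beta_n^{*s},\qquad \beta_n^{*s}=\sum_{a_1+\dots+a_s=n}\beta_{a_1}\cdots\beta_{a_s}.\tag{8}$$
Split the last sum according to the first index at which the largest part $a$ occurs. Since $a\ge n/s$, we have $\beta_a/\beta_n\le Ms^\delta$ for a constant $M$ free of $s$ and $n$. Moreover $\beta_a/\beta_n\to1$ when the other $s-1$ parts are fixed. Summing over those parts and using dominated convergence,
$$\beta_n^{*s}/\beta_n\le Ms^{\delta+1}\ell^{s-1},\qquad \beta_n^{*s}/\beta_n\to s\ell^{s-1}.\tag{9}$$
By (8) and (9), the left-hand side of (7) equals $\frac{s}{s+1}\beta_n^{*(s+1)}/\beta_n^{*s}$, which tends to $\ell$. □

We can now determine how confident model (1) can be in the best case.

**Theorem 3.** *Consider model (1) with (2) and fixed $\alpha,\kappa,r,d$. Let $\lambda=\alpha\sum_{a\ge1}\rho_a/a$ and $\eta=\kappa^{d/2}e^{-\kappa r^2/2}$. As $n\to\infty$ the following hold.*

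*(a) For every fixed $t\ge1$,*
$$\sup_y\ \mathbb P_y(K_n\le t)\ \to\ e^{-\lambda}\sum_{j=0}^{t-1}\frac{\lambda^j}{j!},$$
*whether the supremum is over $\max_i\|y_i\|\le r$ or over $n^{-1}\sum_i\|y_i\|^2\le r^2$.*

*(b) The smallest posterior probability of separating two observations satisfies*
$$\min_{\max_l\|y_l\|\le r}\ \min_{i\ne j}\ \big\{1-\mathbb P_y(E_{\{i,j\}})\big\}\ \sim\ \begin{cases}\pi\alpha\eta\,n^{-1/2},&d=1,\\[2pt] 2\alpha\eta\,n^{-1}\log n,&d=2,\\[2pt] 2\alpha\,n^{-1}\sum_{a\ge1}\rho_a,&d\ge3.\end{cases}$$

*Proof.* Here $h_a=\rho_a$ and $\lambda=\alpha\ell$. Let $z_n=\sum_{s\ge1}\alpha^s\beta_n^{*s}/s!$. By (9) and dominated convergence, $z_n\sim\alpha e^\lambda\beta_n$.

(a) By (8) and (9), $\mathbb P_c(K_n=s)\to e^{-\lambda}\lambda^{s-1}/(s-1)!$, which gives the lower bound.

For the upper bound, fix $J>t$ and $0<\lambda'<\lambda$, and put $\omega_s=(\lambda')^{s-1}/(s-1)!$. By (7), for all large $n$ and all admissible $y$, the ratio $\mathbb P_y(K_n=s)/\omega_s$ is non-decreasing on $1\le s\le J$. Hence
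$$\mathbb P_y(K_n\le t)\le\mathbb P_y(K_n\le t\mid K_n\le J)\le\frac{\sum_{s\le t}\omega_s}{\sum_{s\le J}\omega_s}.$$
Let $n\to\infty$, then $J\to\infty$ and $\lambda'\to\lambda$.

(b) By Theorem 1(b) the minimum equals $1-\mathbb P_c(E_{\{1,2\}})$. By (5) and (8), the cluster containing 1 has size $a<n$ with probability $\alpha\rho_az_{n-a}/(nz_n)$. Given this size, it excludes 2 with probability $(n-a)/(n-1)$. With $\zeta_n=nz_n$ we get
$$1-\mathbb P_c(E_{\{1,2\}})=\frac{\alpha}{n-1}\,\Sigma_n,\qquad \Sigma_n=\sum_{a=1}^{n-1}\frac{\rho_a\zeta_{n-a}}{\zeta_n},$$
where $\rho_n\sim\eta n^{-d/2}$ and $\zeta_n\sim\alpha e^\lambda\rho_n$.

For $d\le2$ the terms with $a$ or $n-a$ bounded contribute $O(1)$ and are negligible, so that
$$\Sigma_n\sim\eta\,n^{d/2}\sum_{a=1}^{n-1}\{a(n-a)\}^{-d/2}.$$
This is asymptotic to $\pi\eta\sqrt n$ for $d=1$, and to $2\eta\log n$ for $d=2$.

For $d\ge3$ both sequences are summable. Dominated convergence, applied separately to $a\le n/2$ and $a>n/2$, gives
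$$\Sigma_n\to\sum_{a\ge1}\rho_a+\frac{1}{\alpha e^\lambda}\sum_{b\ge1}\zeta_b .$$
Differentiating $1+\sum_{b\ge1}z_bx^b=\exp(\alpha\sum_{a\ge1}\rho_ax^a/a)$ and letting $x\uparrow1$ shows that the two terms are equal. □

For example, take $\alpha=\kappa=d=1$, the model of Miller & Harrison (2013). No sequence of data sets with second moment at most one gives a single cluster a limiting posterior probability above $e^{-\lambda}\approx0.22$. The data $(1,\dots,1)$ attain this value in the limit.

## 5 Discussion

For the Gaussian model (2) and data in a ball centred at the baseline mean, the extra clusters seen with constant data on the boundary are a stochastic lower bound for those of any other data set. In particular, whatever prior is placed on $\alpha$, no data in the ball can make the posterior probability of one cluster approach one faster.

The Gaussian form enters the non-strict inequalities of Theorem 1 only through Lemma 1, because $a\mapsto\int k(c\mid\theta)^aP_0(\mathrm d\theta)$ is log-convex whenever it is finite and positive. For instance, with a categorical kernel and a uniform baseline on the simplex, $1/L$ is the product over clusters of the multinomial coefficients of their category counts. Concatenating words shows that this product cannot increase under a split. In that model the inequalities therefore hold for all data sets, with no restriction.

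We do not know which other kernels have this property. It is also open whether, for Gaussian kernels and finite $n$, the ordering of $K_n$ in Theorem 1 can be strengthened to the likelihood ratio order.
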